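\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Blending Buffered Control Plans in Networked MPC\\ for Continuous Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked model predictive control (MPC) the actuator receives overlapping control plans and applies the newest. We ask whether it may apply a convex combination of them instead. We consider nominal MPC without terminal conditions, under exponential controllability with overshoot $C>1$ and the known stability condition for time varying control horizons. The weights are piecewise smooth, are fixed in advance, and use each plan before the next one arrives. For linear systems with convex costs and constraints, the known performance bound survives unchanged if the weights change only at updates and all old weights are then rescaled by a common factor. For all other weights this class has no finite bound. For nonlinear systems, only the newest-plan rule has a finite bound. Moreover, every other time invariant sliding window makes the closed loop diverge for some open loop stable linear quadratic problem in the plane. If expired plans count as zero input, geometric weights are the only time invariant ones which stabilize each open loop stable linear quadratic problem for all sufficiently long horizons.
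\end{abstract}

\section{Introduction}

A common way to cope with delays and packet dropouts in networked control systems is to transmit a whole control function, a \emph{plan}, and to store it at the actuator, cf.~\cite{Bemporad,FGPV}. Model predictive control (MPC) produces such a plan in every step. Since the network decides when the next plan arrives, the time for which a plan is used, the control horizon, varies. For MPC without terminal constraints or costs, Gr\"une, Pannek and Worthmann \cite{GPW} proved that the performance bound of Reble and Allg\"ower \cite{RA} for a short fixed control horizon persists under such variations; see \cite{GPSW} for discrete time.

In the architecture of \cite{GPW}, plans are much longer than the time between two transmissions. Hence, many plans propose an input for the same instant, and the result of \cite{GPW} says that it hardly matters when the actuator passes from one to the next. In this paper we ask whether the actuator may also \emph{blend} them, for example by averaging the last few plans or by ramping from the old plan to the new one in order to avoid jumps of the input. For linear systems with convex costs one may expect a positive answer, because the common Lyapunov function of \cite{GPW} is then convex.

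We answer this question for weights which are prescribed piecewise $C^1$ functions of time and use each plan before the next one arrives. Call such a rule \emph{proportional} if the weights change only when a plan arrives and all old weights are then multiplied by the same factor. Under the stability condition of \cite{GPW}, with overshoot $C>1$, the following holds for the nominal closed loop (Corollary~\ref{cor:dichotomy}). On the class of linear systems with convex costs and constraints, proportional rules retain the bound of \cite{GPW}, whereas every other rule has an infinite worst case cost ratio. On the full nonlinear class, only the rule which applies the newest plan has a finite ratio.

For time invariant rules, stability itself is lost. Every sliding window other than the newest-plan rule makes the nominal closed loop diverge for some open loop stable linear quadratic problem in the plane (Theorem~\ref{thm:window}). If unbounded memory is admitted and expired plans count as zero input, exactly the geometric weights stabilize each open loop stable linear quadratic problem for all sufficiently long horizons (Theorem~\ref{thm:geometric}). The costs in our planar counterexamples contain cross terms between state and input. For weights which are constant between updates and for long horizons, we also give single input counterexamples without cross terms (Proposition~\ref{prop:cascade}).

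Averaging of overlapping plans is used in robot learning under the name temporal ensembling \cite{ACT}. Its failures are reported in \cite{RTC} and are attributed there to plans which follow different strategies. In our linear counterexamples, by contrast, the optimal plan is unique and linear in the state. The proportional update appears in forecasting as full interpolation \cite{Godahewa}. Bounding the cost of a convex combination of trajectories by Jensen's inequality is familiar from interpolation based MPC \cite{Bacic} and from averaging fixed horizon and committed horizon control \cite{Lin,Chen}, and we borrow this step. In those schemes each component follows its own virtual state. Here, every plan starts from the state of the blended loop, which closes an additional feedback path. Additional dynamics of a related kind occur in pseudo-predictor feedback \cite{Zhou}. To our knowledge, the blending rules which preserve the guarantees of MPC have not been determined before.

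Section~\ref{sec:setting} defines blending rules, and Section~\ref{sec:recap} recalls what we need from \cite{RA,GPW}. The characterizations are proved in Section~\ref{sec:results}. Section~\ref{sec:example} treats a cascade of first order lags, and Section~\ref{sec:conclusions} concludes.

\section{Problem setting}\label{sec:setting}

The plant is
\begin{equation}\label{eq:plant}
\dot x(t)=f(x(t),u(t)),\qquad x(t)\in X\subseteq\R^n,\quad u(t)\in U\subseteq\R^m,
\end{equation}
where $f$ is locally Lipschitz, $0\in X$, $0\in U$ and $f(0,0)=0$. The running cost $\ell$ is continuous and satisfies $\ell(0,0)=0$ and $\ell^\star(x):=\inf_{u\in U}\ell(x,u)\ge\eta(|x|)$ for some $\eta\in\mathcal K_\infty$. For $T\in(0,\infty]$, let $V_T(x)$ be the infimum of $\int_0^T\ell\,dt$ over all trajectories which start at $x$ and respect the constraints. As in \cite{GPW}, the infimum is assumed to be attained for finite $T$.

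We call a problem $(f,\ell,X,U)$ \emph{convex} if $f(x,u)=Ax+Bu$ and $X$, $U$, $\ell$ are convex. We call it \emph{linear quadratic} (LQ) if, in addition, there are no constraints, $(A,B)$ is stabilizable, and $\ell$ is a positive definite quadratic form in $(x,u)$.

Fix a prediction horizon $T<\infty$ and a packet length $\Delta\in(0,T)$. Let $0=t_0<t_1<\dots$, $t_k\to\infty$, be the activation times of the plans which reach the actuator, and put $I_k=[t_k,t_{k+1})$. We suppose that the model is exact and that the network protocol is prediction consistent \cite{GPW,FGPV}, so that the controller predicts with the input which is really applied and thus knows $x(t_j)$. Plan $j$ is an optimal state and control pair $(z_j,u_j)$ on $[t_j,t_j+T]$ with $z_j(t_j)=x(t_j)$.

\begin{definition}\label{def:rule}
A \emph{blending rule} consists of the times $t_k$ and of functions $w_j:[0,\infty)\to[0,1]$, $j\ge0$, such that
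\begin{itemize}
\item[(i)] $\sum_jw_j\equiv1$, and $w_j$ vanishes outside $[t_j,t_j+\Delta)$;
\item[(ii)] on each $I_k$, each $w_j$ is the restriction of a $C^1$ function on $[t_k,t_{k+1}]$;
\item[(iii)] $w_k$ does not vanish identically on $I_k$.
\end{itemize}
\end{definition}

The actuator applies
\begin{equation}\label{eq:blend}
u(t)=\sum_jw_j(t)\,u_j(t).
\end{equation}
Expired plans are omitted from such sums. The closed loop cost is $J(x_0)=\int_0^\infty\ell(x(t),u(t))\,dt$ with $x(0)=x_0$. We set $J(x_0)=\infty$ if the solution ceases to exist or violates the constraints.

\begin{definition}\label{def:prop}
Put $\theta_k=w_k(t_k)$. A blending rule is \emph{proportional} if all weights are constant on each $I_k$ and
\begin{equation}\label{eq:prop}
w_j(t_k)=(1-\theta_k)\,w_j(t_k-)\qquad\text{for all }j<k .
\end{equation}
It is \emph{overwriting} if, in addition, $\theta_k=1$ for all $k$.
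\end{definition}

The overwriting rule is the newest-plan rule of \cite{GPW}. A proportional rule also needs only one stored control function $u_{\rm buf}$, which is replaced by $(1-\theta_k)u_{\rm buf}+\theta_ku_k$ at time $t_k$. Since plans expire, each interval $(t_j,t_j+\Delta]$ has to contain some $t_k$ with $\theta_k=1$. Apart from this, the numbers $\theta_k\in(0,1]$, $k\ge1$, are arbitrary.

\section{Recap}\label{sec:recap}

The estimates of \cite{RA,GPW} rest on the following controllability property with overshoot $C\ge1$ and decay rate $\mu>0$.

\begin{assumption}\label{ass:ctrl}
From each $x_0\in X$ there is an admissible trajectory with $\ell(x(t),u(t))\le Ce^{-\mu t}\ell^\star(x_0)$ for all $t\ge0$.
\end{assumption}

We write $\mathcal P(C,\mu)$ for the class of problems which satisfy Assumption~\ref{ass:ctrl}. For $\delta\in(0,T)$ put
\[
\alpha_{T,\delta}=1-\frac{\gamma(\delta)}{\gamma(T)-\gamma(\delta)}\cdot\frac{\gamma(T-\delta)}{\gamma(T)-\gamma(T-\delta)},
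\qquad \gamma(s)=(e^{\mu s}-1)^{1/C}.
\]
In our notation, the stability condition of \cite{GPW} asks for some $\ud>0$ with
\begin{equation}\label{eq:cond}
t_{k+1}-t_k\ge\ud\ \text{ for all }k,\qquad \Delta\le T-\ud,\qquad \alpha:=\alpha_{T,\ud}>0 .
\end{equation}

\begin{theorem}[\cite{RA,GPW}]\label{thm:recap}
Consider a problem in $\mathcal P(C,\mu)$ and let \eqref{eq:cond} hold. Then every optimal pair $(z,v)$ on $[0,T]$ satisfies
\begin{equation}\label{eq:rli}
V_T(z(\delta))\le V_T(z(0))-\alpha\int_0^\delta\ell(z(s),v(s))\,ds\qquad\text{for all }\delta\in[\ud,T-\ud],
\end{equation}
and the overwriting rule yields $J(x_0)\le V_\infty(x_0)/\alpha$ for all $x_0\in X$.
\end{theorem}

Inequality \eqref{eq:rli} with $\alpha_{T,\delta}$ in place of $\alpha$ is due to \cite{RA}. The estimate $\alpha_{T,\delta}\ge\alpha_{T,\ud}$ on $[\ud,T-\ud]$ and the bound for varying control horizons are \cite[Theorem~7]{GPW}.

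\section{Results}\label{sec:results}

Each plan starts at the true state, but under \eqref{eq:blend} the plant in general follows none of the plans. What matters is whether it follows their weighted mean, that is, whether
\begin{equation}\label{eq:mean}
x(t)=\sum_jw_j(t)\,z_j(t)\qquad\text{for all }t\ge0 .
\end{equation}
We first show that proportional rules have this property on convex problems and inherit the bound of Theorem~\ref{thm:recap}. The matrix $A$ need not be Hurwitz here.

\begin{theorem}\label{thm:suff}
Consider a convex problem in $\mathcal P(C,\mu)$ and a proportional rule satisfying \eqref{eq:cond}. Then, for each $x_0\in X$, the closed loop respects the constraints and
\[
J(x_0)\le V_T(x_0)/\alpha\le V_\infty(x_0)/\alpha .
\]
If $U$ is bounded or $\ell(x,u)\ge c|u|^2$ for some $c>0$, then the origin is asymptotically stable.
\end{theorem}

\begin{proof}
We prove \eqref{eq:mean} by induction over the intervals $I_k$. It holds at $t_0$. On $I_k$ the weights are constant, so both sides solve $\dot y=Ay+Bu$ with the input \eqref{eq:blend}. Thus, if \eqref{eq:mean} holds at $t_k$, it holds on $I_k$, and $x(t_{k+1})=\sum_jw_j(t_{k+1}-)z_j(t_{k+1})$. By convexity the constraints hold on $I_k$ and $x(t_{k+1})\in X$, so plan $k+1$ exists. By \eqref{eq:prop},
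\[
\sum_jw_j(t_{k+1})z_j(t_{k+1})=(1-\theta_{k+1})x(t_{k+1})+\theta_{k+1}x(t_{k+1})=x(t_{k+1}),
\]
which completes the induction.

Now put
\[
\Psi(t)=\sum_jw_j(t)\Big[V_T(x(t_j))-\alpha\int_{t_j}^t\ell(z_j(s),u_j(s))\,ds\Big].
\]
Since $\alpha\le1$, we have $\Psi\ge0$. On each $I_k$, Jensen's inequality and \eqref{eq:mean} give, almost everywhere,
\[
\dot\Psi=-\alpha\sum_jw_j\,\ell(z_j,u_j)\le-\alpha\,\ell(x,u).
\]
Let $k\ge1$. If $w_j(t_k-)>0$, then $\ud\le t_k-t_j\le\Delta\le T-\ud$, so \eqref{eq:rli} applies to plan $j$ with $\delta=t_k-t_j$. The value function of a convex problem is convex, and hence
\[
V_T(x(t_k))\le\sum_jw_j(t_k-)V_T(z_j(t_k))\le\Psi(t_k-).
\]
Together with \eqref{eq:prop} this yields $\Psi(t_k)=(1-\theta_k)\Psi(t_k-)+\theta_kV_T(x(t_k))\le\Psi(t_k-)$. Therefore $\alpha J(x_0)\le\Psi(0)=V_T(x_0)\le V_\infty(x_0)$.

For the last claim, let $x_0$ range over a bounded subset of $X$. Assumption~\ref{ass:ctrl} gives $J(x_0)\le C\ell(x_0,0)/(\mu\alpha)$. Under either additional hypothesis, the norms $\|u\|_{L^2(t,t+1)}$ are therefore uniformly bounded. Thus $|x(t+s)-e^{As}x(t)|\le c'\sqrt s$ for $s\in[0,1]$, with a uniform constant $c'$. For each $\varepsilon>0$ there is consequently $s_\varepsilon>0$ such that $|x(t)|\ge\varepsilon$ implies $|x|\ge\varepsilon/2$ on $[t,t+s_\varepsilon]$, and so $\int_t^\infty\ell\ge s_\varepsilon\eta(\varepsilon/2)$. This is impossible for large $t$, and it is impossible for all $t$ if $|x_0|$ is small.
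\end{proof}

\begin{remark}
The bound holds for all admissible sequences $(t_k)$ and $(\theta_k)$ at once, so they may also be chosen online. The negative results below concern rules which are fixed before the problem is chosen.
\end{remark}

For the converse we use problems whose planned states do not depend on the drift of the plant. Let $C>1$, $\omega_0=\mu/(2\sqrt{C-1})$ and $\Omega=\diag(\omega_1,\omega_2)$ with $\omega_1,\omega_2>\omega_0$. For a polynomial map $g:\R^2\to\R^2$ with $g(0)=0$, consider
\begin{equation}\label{eq:test}
\dot x=g(x)+u,\qquad \ell(x,u)=|x|^2+|\Omega^{-1}(g(x)+u)|^2,\qquad X=U=\R^2 .
\end{equation}
Here $\ell^\star(x)=|x|^2$, and along $x(t)=e^{-\mu t/2}x_0$ the cost is at most $(1+\mu^2/(4\omega_0^2))e^{-\mu t}|x_0|^2=Ce^{-\mu t}|x_0|^2$. Hence \eqref{eq:test} belongs to $\mathcal P(C,\mu)$ for every $g$, and it is an LQ problem if $g$ is linear. The cost functional $\int_0^T(|x|^2+|\Omega^{-1}\dot x|^2)\,dt$ is strictly convex in the state trajectory. Its minimizer solves $\ddot x=\Omega^2x$, $\dot x(T)=0$. The plans are thus unique and given by
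\[
z_j(t)=\Phi(t-t_j)x(t_j),\quad u_j=\dot z_j-g(z_j),\qquad
\Phi=\diag(\phi_{\omega_1},\phi_{\omega_2}),\quad \phi_\omega(s)=\frac{\cosh(\omega(T-s))}{\cosh(\omega T)} .
\]
The closed loop reads
\begin{equation}\label{eq:testloop}
\dot x=g(x)-\sum_jw_j\,g(z_j)+\sum_jw_j\dot z_j .
\end{equation}
We also need its scalar version with linear drift and parameters $a\in\R$, $\omega>\omega_0$:
\begin{equation}\label{eq:scalar}
\dot\xi=a\Big(\xi-\sum_jw_j\zeta_j\Big)+\sum_jw_j\dot\zeta_j,\qquad \zeta_j(t)=\phi_\omega(t-t_j)\,\xi(t_j),\qquad \xi(0)=1 .
\end{equation}

\begin{lemma}\label{lem:rigid}
Fix a blending rule and $a\in\R$. If the solution of \eqref{eq:scalar} satisfies $\xi\equiv\sum_jw_j\zeta_j$ for every $\omega>\omega_0$, then the rule is proportional.
\end{lemma}

\begin{proof}
For $s\in(0,T]$, the meromorphic function $\omega\mapsto\phi_\omega(s)$ has a simple pole at $\omega_*=i\pi/(2T)$, because its numerator equals $\sin(\pi s/(2T))\ne0$ there. We show by induction that $\xi(t_k)$ extends to a meromorphic function of $\omega$ with a pole of exact order $k$ at $\omega_*$, where order $0$ means a finite nonzero value. This holds for $k=0$. Suppose that it holds up to $k$.

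For $t\in(t_k,t_{k+1}]$, consider the functions $\omega\mapsto\zeta_j(t)$ with $j\le k$ and $t-t_j\le\Delta$. They have poles of the distinct orders $j+1$ at $\omega_*$, so they are linearly independent on $(\omega_0,\infty)$. For all other $j\le k$, the weight $w_j$ vanishes near $t$.

The hypothesis and \eqref{eq:scalar} give $\dot\xi=\sum_jw_j\dot\zeta_j$. Differentiating $\xi=\sum_jw_j\zeta_j$ thus yields $\sum_j\dot w_j\zeta_j=0$ on $(t_k,t_{k+1})$. By linear independence, all weights are constant on $I_k$, and $\theta_k>0$ by Definition~\ref{def:rule}(iii). Consequently,
\[
\xi(t_{k+1})=\sum_{j\le k}w_j(t_{k+1}-)\zeta_j(t_{k+1})
\]
has a pole of exact order $k+1$, which completes the induction. Finally, the hypothesis at $t_{k+1}$ and $\zeta_{k+1}(t_{k+1})=\xi(t_{k+1})$ give
\[
\sum_{j\le k}\big[w_j(t_{k+1})-(1-\theta_{k+1})w_j(t_{k+1}-)\big]\zeta_j(t_{k+1})=0 .
\]
Linear independence now yields \eqref{eq:prop}.
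\end{proof}

\begin{theorem}\label{thm:nec}
Let $C>1$, $\mu>0$, $T>\Delta>0$ and a blending rule be given, and let $x_0=(1,0)^\top$.
\begin{itemize}
\item[(i)] If the rule is not proportional, then $J(x_0)/V_\infty(x_0)$ is unbounded on the planar LQ problems in $\mathcal P(C,\mu)$ whose matrix $A$ has the double eigenvalue $-1$.
\item[(ii)] If the rule is proportional but not overwriting, then this ratio is unbounded on the unconstrained planar problems in $\mathcal P(C,\mu)$ with polynomial $f$ and $\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
In \eqref{eq:test} take $\omega_1=\omega_2=\omega$ and $g(x)=(-x_1,\,-x_2+Mx_1^\nu)^\top$, with $\nu=1$ in case (i) and $\nu=2$ in case (ii). The first component of \eqref{eq:testloop} is \eqref{eq:scalar} with $a=-1$ and does not depend on $M$. The second component is $x_2=My$, where $y(0)=0$ and
\[
\dot y(t)=-y(t)+\sum_jw_j(t)\,(\phi_\omega+\dot\phi_\omega)(t-t_j)\,y(t_j)+d_\nu(t),\qquad d_\nu=\xi^\nu-\sum_jw_j\zeta_j^\nu .
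\]
The function $y$ does not depend on $M$. Since $d_\nu$ is right continuous, $y\equiv0$ is possible only if $d_\nu\equiv0$. Moreover, $J(x_0)\ge M^2\int_0^\infty y^2\,dt$ and $V_\infty(x_0)\le C/\mu$. Letting $M\to\infty$, we see that it suffices to find $\omega>\omega_0$ with $d_\nu\not\equiv0$.

In case (i), Lemma~\ref{lem:rigid} provides such an $\omega$. In case (ii), take any $\omega>\omega_0$ and let $k\ge1$ be the first index with $\theta_k<1$. Then $\xi(t_{k-1})>0$ and $\xi(t_k)=\zeta_{k-1}(t_k)$. On $I_k$ we get $\xi=(1-\theta_k)\zeta_{k-1}+\theta_k\zeta_k$, and so $d_2=-\theta_k(1-\theta_k)(\zeta_{k-1}-\zeta_k)^2$. With $\delta=t_k-t_{k-1}$ and $s=t-t_k>0$,
\[
\zeta_{k-1}(t)-\zeta_k(t)=\big[\phi_\omega(\delta+s)-\phi_\omega(\delta)\phi_\omega(s)\big]\xi(t_{k-1})>0,
\]
because $\log\phi_\omega$ is strictly convex and vanishes at $0$.
\end{proof}

Theorems~\ref{thm:recap}, \ref{thm:suff} and \ref{thm:nec} together leave no intermediate case.

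\begin{corollary}\label{cor:dichotomy}
Let $C>1$, $\mu>0$ and a blending rule satisfying \eqref{eq:cond} be given. Consider the supremum of $J(x_0)/V_\infty(x_0)$ over a class of problems and all $x_0\in X\setminus\{0\}$.
\begin{itemize}
\item[(i)] For the convex problems in $\mathcal P(C,\mu)$, it is at most $1/\alpha_{T,\ud}$ if the rule is proportional, and infinite otherwise.
\item[(ii)] For the whole class $\mathcal P(C,\mu)$, it is at most $1/\alpha_{T,\ud}$ if the rule is overwriting, and infinite otherwise.
\end{itemize}
\end{corollary}

A rule may fail to be proportional at a single update, so Theorem~\ref{thm:nec} asserts large costs only. For rules which do the same at every update, we now obtain instability. From here on, $t_k=kh$ with $h>0$.

\begin{definition}\label{def:profile}
A \emph{profile} is a function $w:[0,\infty)\to[0,1]$ such that $\sum_{j\ge0}w(s+jh)=1$ for $s\in[0,h)$, $w\not\equiv0$ on $I_0$, $w$ is $C^1$ on each $I_j$ as in Definition~\ref{def:rule}(ii), and $\sum_j\sup_{I_j}(|w|+|\dot w|)<\infty$. It is a \emph{window} if it vanishes on $[\Delta,\infty)$. It is \emph{geometric} if $w(s)=(1-r)r^{\lfloor s/h\rfloor}$ for some $r\in[0,1)$, where $0^0=1$.
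\end{definition}

A plan of age $s$ receives the weight $w(s)$. A window defines a blending rule through $w_j(t)=w(t-t_j)$ for $j\ge1$, $t\ge t_j$, and $w_0(t)=\sum_{j\ge0}w(t+jh)$; the first plan takes over the weights of its missing predecessors. Moving averages and ramps are of this form. The only geometric window is the one with $r=0$, which defines the overwriting rule. For profiles which are not windows, we let the actuator use each plan up to age $T$ and continue it by the input zero afterwards.

For an LQ problem, $u_j(t_j+s)=K_T(s)x(t_j)$ with a matrix function $K_T$ which vanishes for $s\ge T$. With $E=e^{Ah}$, the samples of the running loop obey
\begin{equation}\label{eq:rec}
x(t_{k+1})=Ex(t_k)+\sum_{j\ge0}\Gamma_j\,x(t_{k-j}),\qquad
\Gamma_j=\int_0^he^{A(h-s)}B\,(wK_T)(s+jh)\,ds .
\end{equation}
Put
\[
\mathcal M(\lambda)=I-\lambda E-\sum_{j\ge0}\lambda^{j+1}\Gamma_j,\qquad \chi_T=\det\mathcal M .
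\]
The recursion \eqref{eq:rec} has finite order. It is exponentially stable if and only if the polynomial $\chi_T$ has no zero with $|\lambda|\le1$. We call it \emph{exponentially unstable} if there is a zero with $|\lambda|<1$. Since $\chi_T(0)=1$, this happens whenever $\chi_T(\lambda)<0$ for some $\lambda\in(0,1]$.

Let $K$ be the optimal feedback gain on the infinite horizon. By the convergence of the Riccati equation \cite{KS}, $K_T(s)$ tends to $K_\infty(s)=Ke^{(A+BK)s}$, locally uniformly in $s$. Moreover, $K_T$ is bounded in $L^2$ uniformly in $T$, because $\ell$ is positive definite and $V_T\le V_\infty$. Define $\chi_\infty$ with $K_\infty$ in place of $K_T$. The summability in Definition~\ref{def:profile} and dominated convergence give
\begin{equation}\label{eq:conv}
\chi_T\to\chi_\infty\quad\text{uniformly on }|\lambda|\le1\text{ as }T\to\infty .
\end{equation}

We evaluate $\mathcal M$ for the problems \eqref{eq:test} in two cases: either $T<\infty$ and $w$ is a window, or $T=\infty$, $w$ is any profile, and $\phi_\omega(s)=e^{-\omega s}$. Choose
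\begin{equation}\label{eq:A}
g(x)=Ax,\qquad A=aI+MN,\qquad N=pq^\top,\quad p=(1,1)^\top,\quad q=(1,-1)^\top,
\end{equation}
with $a<0$ and $M\in\R$. Since $N^2=0$, the matrix $A$ is Hurwitz, and $\psi(A)=\psi(a)I+M\psi'(a)N$ for every entire function $\psi$. Here $B=I$ and $K_T=\dot\Phi-A\Phi$, so all functions of $A$ in \eqref{eq:rec} stand to the left of the diagonal matrices $\Phi$ and $\dot\Phi$. It follows that
\begin{equation}\label{eq:M}
\mathcal M=D+MN\,\partial_aD,\qquad D=\diag\big(H(\lambda,a,\omega_1),H(\lambda,a,\omega_2)\big),
\end{equation}
where
\[
H(\lambda,a,\omega)=1-\lambda e^{ah}-\sum_{j\ge0}\lambda^{j+1}\int_0^he^{a(h-s)}\big[w\,(\dot\phi_\omega-a\phi_\omega)\big](s+jh)\,ds .
\]
Integration by parts gives
\begin{equation}\label{eq:H}
H=H_0-e^{ah}H_1+\int_0^he^{a(h-s)}H_2(s)\,ds
\end{equation}
with coefficients which do not depend on $a$:
\begin{gather*}
H_0=1-\sum_{j\ge1}\lambda^jw(jh-)\phi_\omega(jh),\qquad
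H_1=\lambda\Big(1-\sum_{j\ge0}\lambda^jw(jh)\phi_\omega(jh)\Big),\\
H_2(s)=\sum_{j\ge0}\lambda^{j+1}(\dot w\,\phi_\omega)(s+jh).
\end{gather*}
Since $0<\phi_\omega\le1$ on the support of $w$, there is $\lambda_1\in(0,1)$ such that $H_0>0$ and $H>0$ for all $\lambda\in[0,\lambda_1)$, $a<0$ and $\omega>\omega_0$. For these parameters, \eqref{eq:M} yields
\begin{equation}\label{eq:Lambda}
\chi_T=(1+M\Lambda)\det D,\qquad \mathcal MD^{-1}p=(1+M\Lambda)p,\qquad
\Lambda:=\partial_a\log\frac{H(\lambda,a,\omega_1)}{H(\lambda,a,\omega_2)} .
\end{equation}

\begin{lemma}\label{lem:Lambda}
In both cases, if $\Lambda$ vanishes for all $(\lambda,a,\omega_1,\omega_2)$ in $\mathcal D=(0,\lambda_1)\times(-\infty,0)\times(\omega_0,\infty)^2$, then $w$ is geometric.
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,\lambda_1)$. By hypothesis, the functions $a\mapsto H(\lambda,a,\omega)$, $\omega>\omega_0$, are constant multiples of each other. By \eqref{eq:H}, each is the Laplace transform of a measure on $[0,h]$ with atoms $H_0$ at $0$ and $-H_1$ at $h$ and with the continuous density $H_2(h-\cdot)$. The transform determines the measure. Hence $H_1/H_0$ and $H_2(s)/H_0$, $s\in(0,h)$, do not depend on $\omega$.

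Let $\omega\to\infty$. Then $\phi_\omega(s)\to0$ for each $s>0$ in the support of $w$. Thus $H_0\to1$, $H_2(s)\to0$ and $H_1\to\lambda r$ with $r=1-w(0)$. It follows that $H_2=0$ and $H_1=\lambda rH_0$ for all $\omega$ and $\lambda$. Comparing powers of $\lambda$, we obtain $\dot w=0$ on each $I_j$ and $w(jh)=rw(jh-)$ for $j\ge1$. Finally, $r<1$ because $w\not\equiv0$.
\end{proof}

\begin{theorem}\label{thm:window}
Let $C>1$, $\mu>0$, $T>\Delta>0$, and let $w$ be a window whose rule is not overwriting. Then there is a planar LQ problem in $\mathcal P(C,\mu)$ with Hurwitz matrix $A$ such that the nominal closed loop from $x_0=(1,0)^\top$ satisfies $\limsup_{k\to\infty}|x(t_k)|^{1/k}>1$.
\end{theorem}

\begin{proof}
We use \eqref{eq:test} and \eqref{eq:A}. The nominal samples satisfy \eqref{eq:rec} with zero past and with an additional term $\tilde\Gamma_kx_0$, where $\tilde\Gamma_k$ is defined like $\Gamma_k$ with $w_0-w$ in place of $w$. Put $\hat x(\lambda)=\sum_{k\ge0}x(t_k)\lambda^k$. Arguing as for \eqref{eq:M}, we get
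\[
\mathcal M\hat x=\Big(I+\sum_k\lambda^{k+1}\tilde\Gamma_k\Big)x_0=(G+MN\,\partial_aG)\,x_0,
\]
where $G$ is diagonal, polynomial in $\lambda$ and independent of $M$. For $M=0$ this reads $D\hat\xi x_0=Gx_0$, where $\hat\xi$ is the generating function of the samples of \eqref{eq:scalar} with $\omega=\omega_1$. This identity and its derivative with respect to $a$ give
\[
\mathcal M(\hat x-\hat\xi x_0)=MND\,(\partial_a\hat\xi)\,x_0=M\,H(\lambda,a,\omega_1)\,(\partial_a\hat\xi)\,p .
\]
By \eqref{eq:Lambda}, the first component of $\hat x$ is therefore the rational function
\begin{equation}\label{eq:pole}
\hat x_1=\hat\xi+\frac{M\,\partial_a\hat\xi}{1+M\Lambda}
\end{equation}
of $\lambda$. The functions $\Lambda$ and $\hat\xi=G_{11}/H(\lambda,a,\omega_1)$ are real analytic on $\mathcal D$. Since $w$ is not geometric, $\Lambda\not\equiv0$ by Lemma~\ref{lem:Lambda}.

Suppose that $\partial_a\hat\xi\equiv0$. Then, for each $\omega$, the samples $\xi(t_k)$ and hence the functions $\zeta_j$ do not depend on $a<0$. The mismatch $d=\xi-\sum_jw_j\zeta_j$ satisfies $\dot d=ad-\sum_j\dot w_j\zeta_j$ on $I_k$, so
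\[
d(t_{k+1}-)=e^{ah}d(t_k)-\int_0^he^{a(h-s)}\sum_j(\dot w_j\zeta_j)(t_k+s)\,ds .
\]
In this identity only the exponentials depend on $a$. Uniqueness of the Laplace transform gives $d(t_k)=0$ and $\sum_j\dot w_j\zeta_j=0$, and thus $d\equiv0$. By Lemma~\ref{lem:rigid}, the rule is proportional. But $\theta_k=w(0)$ for all $k\ge1$, and a proportional rule has $\theta_k=1$ for some $k\ge1$. The rule would thus be overwriting, a contradiction.

By analyticity, there is a point $(\lambda_*,a,\omega_1,\omega_2)\in\mathcal D$ at which both $\Lambda$ and $\partial_a\hat\xi$ are nonzero. Choose $M=-1/\Lambda(\lambda_*)$. The denominator in \eqref{eq:pole} equals $1$ at $\lambda=0$ and vanishes at $\lambda_*$. Hence $\hat x_1$ has a pole at $\lambda_*$, and its radius of convergence is at most $\lambda_*<1$.
\end{proof}

\begin{remark}
The constants $C>1$ and $\mu>0$ in Theorems~\ref{thm:nec} and \ref{thm:window} are arbitrary, and $\alpha_{T,\ud}\to1$ as $\mu\to\infty$ by \cite[Proposition~11]{GPW}. The counterexamples can therefore be chosen such that overwriting is arbitrarily close to optimal for all sequences of control horizons in $[\ud,T-\ud]$.
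\end{remark}

Once profiles with unbounded support are admitted, one family of time invariant weights remains.

\begin{theorem}\label{thm:geometric}
Let $w$ be a profile, with expired plans continued by zero.
\begin{itemize}
\item[(i)] Let $w$ be geometric with ratio $r$, consider any LQ problem, and let $\rho$ be the spectral radius of $e^{Ah}$. For all sufficiently large $T$, the recursion \eqref{eq:rec} is exponentially stable if $r\rho<1$, in particular if $A$ is Hurwitz, and exponentially unstable if $r\rho>1$.
\item[(ii)] If $w$ is not geometric, then for all $C>1$ and $\mu>0$ there is a planar LQ problem in $\mathcal P(C,\mu)$ with Hurwitz matrix $A$ for which \eqref{eq:rec} is exponentially unstable for all sufficiently large $T$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The matrix $F=e^{(A+BK)h}$ has spectral radius less than one, and $\int_0^he^{A(h-s)}BK_\infty(s)\,ds=F-E$. If a profile has the constant value $c_j$ on $I_j$ and $c(\lambda)=\sum_jc_j\lambda^j$, we thus have
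\begin{equation}\label{eq:chiinf}
\chi_\infty(\lambda)=\det\big(I-\lambda E-\lambda(F-E)\,c(\lambda F)\big).
\end{equation}
In the geometric case, $c(\lambda F)=(1-r)(I-r\lambda F)^{-1}$. Expanding both sides shows that
\[
(I-\lambda E)(I-r\lambda F)-\lambda(1-r)(F-E)=(I-r\lambda E)(I-\lambda F).
\]
Hence
\[
\chi_\infty(\lambda)=\frac{\det(I-r\lambda E)\,\det(I-\lambda F)}{\det(I-r\lambda F)} .
\]
This function has no zero in the closed unit disc if $r\rho<1$, and it has a zero in the open disc if $r\rho>1$. The claims follow from \eqref{eq:conv} and Hurwitz's theorem.

(ii) Use \eqref{eq:test} and \eqref{eq:A}. By Lemma~\ref{lem:Lambda} with $T=\infty$, there is a point of $\mathcal D$ with $\Lambda\ne0$. Choose $M$ with $1+M\Lambda<0$ at this point. Then $\chi_\infty(\lambda)<0$ by \eqref{eq:Lambda}, and $\chi_T(\lambda)<0$ for all large $T$ by \eqref{eq:conv}.
\end{proof}

\section{Example}\label{sec:example}

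The problems \eqref{eq:test} are fully actuated and have cross terms in the cost. To see that instability occurs without these features, consider a cascade of $n$ identical first order lags with a single input,
\begin{equation}\label{eq:cascade}
\dot x_i=ax_i+x_{i+1}\quad(1\le i<n),\qquad \dot x_n=ax_n+u .
\end{equation}

\begin{proposition}\label{prop:cascade}
Let $a<0$, and let $w$ be a profile which is constant on each $I_j$ and not geometric. Then there are $n\ge2$ and a positive definite matrix $Q$ such that, for \eqref{eq:cascade} with $\ell(x,u)=x^\top Qx+u^2$, the recursion \eqref{eq:rec} is exponentially unstable for all sufficiently large $T$.
\end{proposition}

\begin{proof}
Let $b<0$, $\beta=e^{bh}$ and $v(s)=(1,s-a,\dots,(s-a)^{n-1})^\top$. We begin with the semidefinite cost $\tau^{2n-2}y^2+u^2$, where the output $y=x_2-(b-a)x_1$ has the transfer function $(s-b)/(s-a)^n$. By the symmetric root locus \cite{KS}, the eigenvalues $s_1,\dots,s_n$ of $A+BK$ are the zeros of
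\[
(a^2-s^2)^n+\tau^{2n-2}(b^2-s^2)
\]
in the open left half plane. As $\tau\to\infty$, one of them, say $s_1$, tends to $b$. The substitution $s=\tau\sigma$ shows that the others are $\tau(\sigma_i+o(1))$, where the $\sigma_i$ are the $n-1$ distinct solutions of $(-\sigma^2)^{n-1}=-1$ with negative real part.

Since $A+BK-aI$ is a companion matrix, $F=\sum_ie^{s_ih}v(s_i)l_i^\top$, where $l_i$ is the coefficient vector of the $i$th Lagrange polynomial for the nodes $s_j-a$. The first Lagrange polynomial tends to the constant $1$, so $l_1$ tends to the unit vector $e_1$. For $i\ge2$, the vector $l_i$ stays bounded, $v(s_i)$ grows polynomially in $\tau$, and $e^{s_ih}$ decays exponentially. Hence $F\to\beta\Pi$ with the projection $\Pi=v(b)e_1^\top$.

In the notation of \eqref{eq:chiinf}, put $r=1-c_0$. We have $r\in(0,1)$, because $c_0>0$ and $w$ is not geometric. From $c(\beta\Pi)=c_0I+(c(\beta)-c_0)\Pi$ we see that $\chi_\infty(1)$ tends to
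\[
\det\Big(I-rE-\big[\beta c(\beta)I-(c(\beta)-c_0)E\big]v(b)e_1^\top\Big).
\]
By the determinant formula for rank one perturbations and the identity $r(I-rE)^{-1}E=(I-rE)^{-1}-I$, this limit equals
\begin{equation}\label{eq:limit}
(1-re^{ah})^n\Big[1-\frac{c(\beta)-c_0}{r}+\frac{(1-r\beta)c(\beta)-c_0}{r}\,S_n\Big],
\qquad S_n=e_1^\top(I-rE)^{-1}v(b).
\end{equation}
As $A$ is a Jordan block, $S_n=\sum_{k<n}\psi^{(k)}(a)(b-a)^k/k!$ is a Taylor polynomial of $\psi(s)=1/(1-re^{sh})$. The unique pole of $\psi$ nearest to $a$ is $s_*=-(\ln r)/h$, with principal part $1/(h(s_*-s))$. With $R=s_*-a$, this gives $\psi^{(k)}(a)/k!\sim R^{-k-1}/h$. If $b<a-R$, then $\kappa=(b-a)/R<-1$ and
\[
S_n\sim\frac{\kappa^n}{hR(\kappa-1)}\qquad(n\to\infty),
\]
so $S_n$ is unbounded from above and from below.

The analytic function $\beta\mapsto(1-r\beta)c(\beta)-c_0$ vanishes identically only for geometric $w$. We can therefore choose $b<a-R$ such that it is nonzero at $e^{bh}$, and then $n\ge2$ such that \eqref{eq:limit} is negative. Thus $\chi_\infty(1)<0$ for large $\tau$. The stabilizing Riccati solution depends continuously on the cost, so this inequality persists when $\varepsilon|x|^2$ with small $\varepsilon>0$ is added. By \eqref{eq:conv}, $\chi_T(1)<0$ for all large $T$.
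\end{proof}

For the mean of the two newest plans, four lags are enough. Here $c(\lambda)=(1+\lambda)/2$ and $r=1/2$, and the bracket in \eqref{eq:limit} becomes $(1-\beta)(1+\beta S_n/2)$. Take $h=1$, $b=-3$ and $n=4$. Since $\psi(s)/2=1+s+\frac32s^2+\frac{13}6s^3+\dots$, we find for $a\to0$ that
\[
1+\beta S_4/2\ \to\ 1+e^{-3}\Big(1-3+\frac{27}2-\frac{117}2\Big)=1-47e^{-3}<0 .
\]
So consider \eqref{eq:cascade} with $n=4$, with $a<0$ close to zero, and with
\[
\ell(x,u)=\tau^6\big(x_2+(3+a)x_1\big)^2+\varepsilon|x|^2+u^2,
\]
where first $\tau$ is chosen large and then $\varepsilon>0$ small. The weights $(\frac12,\frac12)$ destabilize this stable plant for all long horizons. The weights $(\frac12,\frac14,\frac18,\dots)$ rely on older plans, and yet they stabilize it for all long horizons by Theorem~\ref{thm:geometric}.

\section{Conclusions}\label{sec:conclusions}

We determined which of the blending rules of Definition~\ref{def:rule} retain the nominal performance bound for MPC with time varying control horizon when $C>1$. For convex problems these are the proportional rules, and for general nonlinear problems only overwriting remains. Moving averages and ramps can destabilize open loop stable LQ problems, whereas geometric weights stabilize each such problem once the horizon is long enough. The negative results are worst case statements and do not exclude that a given rule works on a given plant. We have not treated the question of which state dependent weights are safe for nonlinear systems.

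\begin{thebibliography}{99}

\bibitem{Bacic}
M.~Bacic, M.~Cannon, Y.~I.~Lee, and B.~Kouvaritakis, ``General interpolation in MPC and its advantages,'' \emph{IEEE Trans. Automat. Control}, vol.~48, 2003.

\bibitem{Bemporad}
A.~Bemporad, ``Predictive control of teleoperated constrained systems with unbounded communication delays,'' in \emph{Proc. 37th IEEE Conf. Decision and Control}, 1998.

\bibitem{RTC}
K.~Black, M.~Y.~Galliker, and S.~Levine, ``Real-time execution of action chunking flow policies,'' arXiv:2506.07339, 2025.

\bibitem{Chen}
N.~Chen, J.~Comden, Z.~Liu, A.~Gandhi, and A.~Wierman, ``Using predictions in online optimization: Looking forward with an eye on the past,'' in \emph{Proc. ACM SIGMETRICS}, 2016.

\bibitem{FGPV}
R.~Findeisen, L.~Gr\"une, J.~Pannek, and P.~Varutti, ``Robustness of prediction based delay compensation for nonlinear systems,'' arXiv:1105.3268, 2011.

\bibitem{Godahewa}
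R.~Godahewa et al., ``On forecast stability,'' \emph{Int. J. Forecasting}, 2025.

\bibitem{GPSW}
L.~Gr\"une, J.~Pannek, M.~Seehafer, and K.~Worthmann, ``Analysis of unconstrained nonlinear MPC schemes with time varying control horizon,'' \emph{SIAM J. Control Optim.}, vol.~48, 2010.

\bibitem{GPW}
L.~Gr\"une, J.~Pannek, and K.~Worthmann, ``Ensuring stability in networked systems with nonlinear MPC for continuous time systems,'' arXiv:1203.6785, 2012.

\bibitem{KS}
H.~Kwakernaak and R.~Sivan, \emph{Linear Optimal Control Systems}. Wiley, 1972, Chapter~3.

\bibitem{Lin}
M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H.~Andrew, ``Online algorithms for geographical load balancing,'' in \emph{Proc. Int. Green Computing Conf.}, 2012.

\bibitem{RA}
M.~Reble and F.~Allg\"ower, ``Unconstrained model predictive control and suboptimality estimates for nonlinear continuous-time systems,'' \emph{Automatica}, vol.~48, 2012.

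\bibitem{ACT}
T.~Z.~Zhao, V.~Kumar, S.~Levine, and C.~Finn, ``Learning fine-grained bimanual manipulation with low-cost hardware,'' in \emph{Robotics: Science and Systems}, 2023.

\bibitem{Zhou}
B.~Zhou, ``Pseudo-predictor feedback stabilization of linear systems with time-varying input delays,'' \emph{Automatica}, vol.~50, 2014.

\end{thebibliography}

\end{document}
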